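# Consistency of full-sample bootstrap implies asymptotic normality in iid samples, with an application to high quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for independent and identically distributed observations, the full-sample bootstrap can estimate the distribution of an estimation error $\hat\theta_n-\theta_n$ consistently only if $\hat\theta_n$ is asymptotically normal. The estimator may be any measurable function of the sample, and the population may change with $n$. We also show that if the bootstrap distribution has a nonrandom normal limit, then all limit laws of the centred estimator are normal, with variance at most $e-1$ times the bootstrap variance. As an application, consider a quantile whose exceedance probability is of order $1/n$ or smaller. If the tail index $\gamma$ is below $-1/2$, the full-sample bootstrap fails for every estimator that attains the optimal rate locally uniformly. In the generalized Pareto scale family, the boundary $-1/2$ is sharp.

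## 1. Introduction

An insurer or an engineer who estimates a level that is rarely exceeded must also report how accurate the estimate is. The sampling distributions of tail estimators are often complicated, so it is attractive to draw $n$ observations with replacement from the $n$ at hand and recompute the estimator. Two questions arise. (1) For which estimators can this full-sample bootstrap be trusted? (2) Is any precision lost by using only those estimators?

The literature treats the first question one estimator at a time. Litvinova and Silvapulle (2020) proved consistency for the moment estimators of the tail index, high quantiles and tail probabilities, under a second-order condition and with negligible bias. Related positive results are in Li and Peng (2012) and de Haan and Zhou (2024); for block methods in time series, see Drees (2015) and Jentsch and Kulik (2021). In all of these the limit is normal. The bootstrap fails for the sample maximum (Bickel and Freedman, 1981) and for a mean with a non-normal stable limit (Athreya, 1987). It also fails for cube-root estimators (Abrevaya and Huang, 2005; Sen, Banerjee and Woodroofe, 2010).

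This pattern suggests that normality is necessary, and necessity has been proved for estimators of special forms. Giné and Zinn (1989) and Hall (1990) treated the sample mean. The result closest to ours is that of Mammen (1992), who treated linear statistics of triangular arrays. For a directionally differentiable function of an asymptotically Gaussian estimator, consistency requires a linear derivative (Dümbgen, 1993; Fang and Santos, 2019). Other criteria are given by Beran (1997) for locally asymptotically normal models, and by Austern and Syrgkanis (2020) for statistics satisfying stability conditions. To our knowledge, no result of this kind covers arbitrary estimators, and question (2) is about all estimators at once.

The main contribution of this paper is a proof that, for iid data, asymptotic normality is necessary whatever the estimator. No moment, smoothness or symmetry condition is imposed. The existence of a convergence rate or of a limit law is not assumed either. We then use this result to answer question (2) for quantiles near the end of a short tail. When $\gamma<-1/2$, an estimator cannot have both a consistent full-sample bootstrap and, locally uniformly, the optimal rate.

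The proof uses one feature of the bootstrap: a resample omits a positive fraction of the data at random. Hence the bootstrap characteristic function, viewed as a function of the data, is a smoothed version of a bounded function. Consistency makes its modulus nearly constant, and a Liouville argument then shows that its phase has almost no curvature. To make this precise we use the inequality of Finner (1992) and the invariance principle of Rotar' (1979) and Mossel, O'Donnell and Oleszkiewicz (2010). The last step, from small curvature to normality, follows the idea of the second-order Poincaré inequality of Chatterjee (2009).

Section 2 sets out the assumptions. The general theorems are stated in Section 3 and those on high quantiles in Section 4. All proofs are in the Supplementary materials, which follow Section 4.

## 2. Notation and assumptions

Let $\hat\theta_n$ be a real measurable function of $X_1,\dots,X_n$, let $\theta_n$ be a constant, and let $\hat\theta_n^*$ be a resampled version of $\hat\theta_n$. We write $P^*$ and $E^*$ for probability and expectation given the sample. Limits are taken as $n\to\infty$, and all results hold equally along subsequences. Point masses count as normal laws with variance zero.

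**Condition A.**
(A.1). For each $n$, the variables $X_1,\dots,X_n$ are iid. Their law and their sample space may depend on $n$.
(A.2). For a measurable function $t_n$,
$$\hat\theta_n^*=t_n\big(\eta_n,X_{\pi(1)},\dots,X_{\pi(J_n)}\big).$$
Here $\pi$ is a uniform random permutation of $\{1,\dots,n\}$; the sample, $\pi$ and the pair $(\eta_n,J_n)$ are mutually independent; and $J_n/n\to q\in(0,1)$ in probability.

*For the full-sample bootstrap, (A.2) holds for every estimator, with $q=1-e^{-1}$.* Indeed, let $J_n$ be the number of distinct indices drawn, let $\pi(1),\dots,\pi(J_n)$ list them in order of first appearance, and let $\eta_n$ record the pattern of repetitions. Condition (A.2) also holds for the Poisson bootstrap and for half-sampling. It holds too when each observation is independently deleted or duplicated with probability $1/2$.

Let
$$\Delta_n=\sup_{y\in\mathbb R}\big|P^*(\hat\theta_n^*-\hat\theta_n\le y)-P(\hat\theta_n-\theta_n\le y)\big|. \tag{2.1}$$
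The bootstrap is *consistent* if $\Delta_n\to0$ in probability. This definition does not depend on a choice of norming constants.

For a distribution function $F$ on $\mathbb R$, let $U(t)=F^{\leftarrow}(1-1/t)$, and let $x^*=U(\infty)$ be the right endpoint. The upper $p$th quantile is $x(p)=U(1/p)$, with $x(0)=x^*$. For $\gamma<0$, $F$ is in the maximum domain of attraction $D(G_\gamma)$ if and only if $x^*$ is finite and $x^*-U(t)$ is regularly varying with index $\gamma$ (de Haan and Ferreira, 2006, Section 1.2).

## 3. Necessary conditions for the validity of bootstrap

**Theorem 3.1.** *Suppose that Condition A is satisfied.*

*(a) If $\Delta_n\to0$ in probability, then there are normal distribution functions $\Phi_n$ such that*
$$\sup_{y\in\mathbb R}\big|P(\hat\theta_n-\theta_n\le y)-\Phi_n(y)\big|\to0 .$$

*(b) Let $\hat\theta_n$ and $\hat\theta_n^*$ take values in $\mathbb R^d$, and let $s_n>0$ be constants. Suppose that $(\hat\theta_n-\theta_n)/s_n$ converges in distribution to $G$, and that the conditional law of $(\hat\theta_n^*-\hat\theta_n)/s_n$ converges weakly to $G$ in probability. Then $G$ is Gaussian.*

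Thus a non-normal limit is by itself a proof that the full-sample bootstrap is inconsistent, and the resampled estimator need not be studied. Each failure listed in the Introduction is a special case. Since the sample space may vary with $n$, the theorem also covers problems of growing dimension. The normal laws are not asserted to have mean zero.

The next result does not assume consistency. Its hypothesis concerns the bootstrap distribution alone.

**Theorem 3.2.** *Suppose that Condition A is satisfied. Let $b_n$ and $s_n>0$ be constants, and let $H$ be a nonrandom law with*
$$\int e^{\lambda|y|}H(dy)<\infty\quad\text{for all }\lambda>0. \tag{3.1}$$
*Suppose that the conditional law of $(\hat\theta_n^*-\hat\theta_n-b_n)/s_n$ converges weakly to $H$ in probability. Then $(\hat\theta_n-\operatorname{med}\hat\theta_n)/s_n$ is tight, and each of its subsequential limits is $N(0,\sigma^2)$ for some*
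$$0\le\sigma^2\le\frac{q}{1-q}\operatorname{var}(H). \tag{3.2}$$

For the full-sample bootstrap the factor in (3.2) is $e-1$, and it cannot be reduced. Take a continuous population with variance one, and let $\hat\theta_n$ be the mean of the distinct values in the sample. Its variance is $1/n$. Given $J_n$, the resampled value is the mean of a sample of size $J_n$ drawn without replacement. It is therefore asymptotically normal with variance $1/\{(e-1)n\}$. This example also shows that asymptotic normality is not sufficient for consistency.

**Remark 3.1.** Condition (3.1) cannot be dropped. Let $B_n$ be a set of probability $1/n$, and let $\hat\theta_n$ be the indicator that some observation falls in $B_n$. Let $D$ be the number of distinct indices drawn by the bootstrap whose observations lie in $B_n$. Put $z=-1/(e-1)$ and $h(y)=e^{-|y|}/2$. Draw $\hat\theta_n^*$ from the density $z^Dh(y)+(1-z^D)h(y-1)$, which is nonnegative because $h(y)\le e\,h(y-1)$. Condition (A.2) holds, and $E^*z^D=1-\hat\theta_n+o_P(1)$. Hence the conditional law of $\hat\theta_n^*-\hat\theta_n$ tends to the Laplace law, while $\hat\theta_n$ has a Bernoulli limit.

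**Remark 3.2.** By Slutsky's lemma, Theorem 3.1(b) extends to a studentized error if the scale estimate and its resampled version both equal $s_n\{1+o_P(1)\}$. It does not extend to arbitrary studentization: with a fixed number of batches, the batch-means $t$ statistic has a Student limit, which the bootstrap reproduces. The theorem does not apply to the $m$ out of $n$ bootstrap, which scales the two errors differently. Finally, it concerns estimation of a distribution. A particular interval may have correct coverage although the bootstrap is inconsistent.

## 4. Application to high quantiles

Let $F\in D(G_\gamma)$ with $\gamma<0$, and put $\alpha=-1/\gamma$ and $a_n=x^*-U(n)$. We wish to estimate $x(p_n)$, where
$$np_n\to\tau\in[0,\infty). \tag{4.1}$$
This includes the endpoint and all quantiles with exceedance probability $o(1/n)$.

The error of the sample maximum is of order $a_n$. The moment estimator based on $k$ upper order statistics, for which Litvinova and Silvapulle (2020) validated the bootstrap, has error of order $\{x^*-U(n/k)\}k^{-1/2}$. When $\gamma<-1/2$, this is larger by a factor $k^{|\gamma|-1/2+o(1)}$. One might hope that a third estimator combines the better rate with a valid bootstrap.

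A rate requirement at a single $F$ is met by a constant estimator, so we also need nearby populations. For $0\le\delta<1$, let $F_\delta$ have tail quantile function
$$U_\delta(t)=U\big(\{\delta+(1-\delta)t^{\gamma}\}^{1/\gamma}\big).$$
Then $F_0=F$. If $F$ is generalized Pareto, $F_\delta$ is obtained by multiplying its scale by $1-\delta$. More generally, $F_\delta$ has tail index $\gamma$ for small $\delta$ whenever $F$ has a positive continuous density just below $x^*$. For $h\ge0$, let $P_{n,h}$ denote iid sampling from $F_\delta$ with $\delta=hn^\gamma$, and let $x_{n,h}$ be the upper $p_n$th quantile of this distribution.

**Condition B.** There is a constant $C>0$ such that the estimator $\hat x_n$ satisfies
$$\limsup_{n\to\infty}P_{n,h}\big(|\hat x_n-x_{n,h}|>Ca_n\big)\le 1/4\quad\text{for every }h\ge0 .$$

In this section $\Delta_n$ is given by (2.1) with $\hat\theta_n=\hat x_n$ and $\theta_n=x(p_n)$.

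**Theorem 4.1.** *Suppose that $F\in D(G_\gamma)$ with $\gamma<-1/2$, and that (4.1) holds.*

*(a) The sample maximum satisfies Condition B. No estimator satisfies it with $a_n$ replaced by a sequence that is $o(a_n)$.*

*(b) For every estimator satisfying Condition B and every resampling scheme satisfying (A.2), we have $\liminf_n E\Delta_n>0$ under $F$. In particular, the full-sample bootstrap is inconsistent along every subsequence.*

No second-order condition is required. The estimator may use the whole sample, the value of $\gamma$, or a data-driven $k$. The theorem shows that a consistent bootstrap costs an unbounded factor in precision, but it does not say how fast that factor grows. Methods outside its scope, such as the $m$ out of $n$ bootstrap of the maximum (Athreya and Fukuchi, 1997), remain available.

To show that the boundary is sharp, consider the generalized Pareto family
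$$1-F(x)=(1-x/\vartheta)^{\alpha}\qquad(0<x<\vartheta), \tag{4.2}$$
with $\gamma=-1/\alpha$ known and $\vartheta>0$ unknown. Let
$$r_n=n^{-1/2}\ \ (\gamma>-\tfrac12),\qquad r_n=(n\log n)^{-1/2}\ \ (\gamma=-\tfrac12),\qquad r_n=n^{\gamma}\ \ (\gamma<-\tfrac12).$$
These are the classical rates for an endpoint (Woodroofe, 1972; Smith, 1985). Call $\hat x_n$ *rate-optimal* if, for some $C$,
$$\limsup_n\ \sup_{\vartheta>0}P_\vartheta\big(|\hat x_n-x(p_n)|>C\vartheta r_n\big)\le1/4 .$$

**Theorem 4.2.** *Assume (4.1) and (4.2). Rate-optimal estimators exist, and $r_n$ cannot be replaced by $o(r_n)$. A rate-optimal estimator with a consistent full-sample bootstrap exists if and only if $\gamma\ge-1/2$. This holds whether consistency is required at one value of $\vartheta$ or at all values.*

The boundary case is the beta(1, 2) population, which is among those simulated by Litvinova and Silvapulle (2020).

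---

# Supplementary materials

Throughout, $\varphi_H$ is the characteristic function of a law $H$, and $H_a$ is $H$ translated by $a$. We put $\mathcal H=\{H_a:a\in\mathbb R\}$ and write $d$ for the Lévy distance. The vector $Z$ is standard normal of the appropriate dimension. For complex $Y$, $\operatorname{var}Y=E|Y-EY|^2$. For an index set $S$, $z_S=\prod_{i\in S}z_i$. The subscript $n$ is often omitted.

## S.1. Known results used in the proofs

**(K1) U-statistics** (Hoeffding, 1948). Let $Y_N$, $N\ge m$, be the U-statistics formed from the first $N$ terms of an iid sequence, with a complex kernel of order $m$ and modulus at most one. There are $v_j\ge0$ with $\sum_jv_j\le1-|EY_m|^2$ such that
$$\operatorname{var}Y_N=\sum_{j=1}^m\binom mj\binom Nj^{-1}v_j,\qquad E|Y_N-Y_{N'}|^2=|\operatorname{var}Y_N-\operatorname{var}Y_{N'}| .$$
The $j$th coefficient is at most $(m/N)^j$. Hence
$$\operatorname{var}Y_N\le(m/N)\,(1-|EY_N|^2). \tag{S.1}$$
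If $m/n\to q_1<1$ and $N/n\to1$, the $j$th coefficient tends to $q_1^j$, uniformly in $j$. Therefore, uniformly over kernels,
$$E|Y_N-Y_n|^2\to0. \tag{S.2}$$

**(K2) Generalized Hölder inequality** (Finner, 1992). Let $X_1,\dots,X_n$ be independent, and let $f_S\ge0$ depend only on $(X_i)_{i\in S}$. If the weights $w_S\ge0$ satisfy $\sum_{S\ni i}w_S\le1$ for each $i$, then $E\prod_Sf_S^{w_S}\le\prod_S(Ef_S)^{w_S}$.

**(K3) Invariance principle** (Mossel, O'Donnell and Oleszkiewicz, 2010, Section 3). Let $\xi$ have iid standardized Bernoulli coordinates with a fixed success probability. Let $Q_n(z)=\sum_Sc_{n,S}z_S$ be complex multilinear polynomials with
$$\sum_S|c_{n,S}|^2\le1,\qquad\lim_{D\to\infty}\sup_n\sum_{|S|>D}|c_{n,S}|^2=0,\qquad\max_i\sum_{S\ni i}|c_{n,S}|^2\to0 .$$
Then $E\psi(Q_n(\xi))-E\psi(Q_n(Z))\to0$ for every bounded continuous $\psi$ on $\mathbb C$.

The published statement is for real polynomials of bounded degree and test functions with a bounded third derivative. To obtain the form above, truncate the degree and apply that statement to sines and cosines of real linear combinations of $\operatorname{Re}Q_n$ and $\operatorname{Im}Q_n$. Tightness completes the argument.

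**(K4) Gaussian calculus.** Let $f$ and $g$ be smooth, with bounded derivatives of every order, including order zero. Write $\|\cdot\|$ for the Hilbert–Schmidt norm. The Poincaré inequality is $\operatorname{var}f(Z)\le E\|\nabla f(Z)\|^2$. If $f_l$ is the Hermite component of $f$ of degree $l$, then
$$E\|\nabla^jf(Z)\|^2=\sum_l l(l-1)\cdots(l-j+1)\,E|f_l(Z)|^2 .$$
If $Z_s=sZ+(1-s^2)^{1/2}Z'$, with $Z'$ an independent copy of $Z$, then
$$\frac{d}{ds}E\{f(Z)g(Z_s)\}=E\{\nabla f(Z)\cdot\nabla g(Z_s)\}.$$

**(K5) Quantile processes** (Csörgő, Csörgő, Horváth and Mason, 1986; Csörgő and Mason, 1989; Theorem 2.1 in each). Let $V_n$ and $V_n^*$ be the empirical quantile functions of a uniform sample and of its bootstrap resample. On a suitable probability space there are Brownian bridges $B_n$ and $B_n'$, with $B'_n$ independent of the sample, such that
$$\big|n^{1/2}\{s-V_n(s)\}-B_n(s)\big|+\big|n^{1/2}\{V_n(s)-V_n^*(s)\}-B_n'(s)\big|=s^{1/2}(ns)^{-1/8}O_P(1),$$
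uniformly for $1/n\le s\le1/2$.

**(K6) Relative entropy.** For laws $P,Q$ and an event $\mathcal E$,
$$Q(\mathcal E)\log\{1/P(\mathcal E)\}\le \mathrm{KL}(Q\|P)+\log2,\qquad 2|Q(\mathcal E)-P(\mathcal E)|^2\le \mathrm{KL}(Q\|P).$$

## S.2. Preliminary lemmas

We first write the bootstrap law as a U-statistic. Assume Condition A. Let $T$ be a real function of the sample, and let $T^*$ be a real variable of the form in (A.2). Fix $q<q_1<q_2<1$ and put $m=\lfloor q_1n\rfloor$.

Redefine $T^*$ to be zero when $J_n>m$. This changes its conditional law by at most $P(J_n>m)=o(1)$ in total variation. Now $T^*$ is a randomized function of a uniformly chosen set of $m$ observations. Thus, for a symmetric Markov kernel $\kappa$, its conditional law is $\mathcal K(X_1,\dots,X_n)$, where
$$\mathcal K(x_1,\dots,x_N)=\binom Nm^{-1}\sum_{S\subset\{1,\dots,N\},\,|S|=m}\kappa\big((x_i)_{i\in S}\big)\qquad(N\ge m). \tag{S.3}$$
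For $N<m$, let $\mathcal K$ be the point mass at zero. Note that (S.3) is defined for samples whose size differs from $n$.

**Lemma S.1.** *Let $W$ be a random variable in the compact space $[0,\infty]$. Suppose that $|T|$ converges in distribution to $W$, and that the conditional law of $|T^*-T|$ converges weakly to the law of $W$ in probability. If*
$$P(W>1)<\epsilon_0:=16^{-1/(1-q_1)},$$
*then $Ee^{\lambda W}<\infty$ for all $\lambda>0$.*

*Proof.* Let $\phi(y)=\min(\lambda|y|,L)$, where $\lambda>0$ and $L\ge0$. Apply (K2) with $f_S=\exp\int\phi\,d\kappa((X_i)_{i\in S})$ and $w_S=q_1^{-1}\binom nm^{-1}$ for $|S|=m$. Together with Jensen's inequality, this gives
$$E\exp\{q_1^{-1}E^*\phi(T^*)\}\le\{Ee^{\phi(T^*)}\}^{1/q_1}. \tag{S.4}$$

Put $\Xi=e^{\phi(W)}$. Since $|\phi(T^*)-\phi(T)|\le\phi(T^*-T)$, we have
$$E^*\phi(T^*)\ge\phi(T)-E\phi(W)+o_P(1),\qquad Ee^{\phi(T^*)}\le E\{e^{\phi(T)}E^*e^{\phi(T^*-T)}\}\to(E\Xi)^2 .$$
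All these variables are bounded, so we may take limits in (S.4). Using $e^{E\phi(W)}\le E\Xi$, we obtain
$$(E\Xi^{1/q_1})^{q_1}\le(E\Xi)^3\quad\text{for all }\lambda\text{ and }L. \tag{S.5}$$

Take $\lambda=\log(3/2)$. If $E\Xi=2$ for some $L$, then Hölder's inequality and (S.5) give
$$2\le\tfrac32+8P(\Xi>\tfrac32)^{1-q_1}\le\tfrac32+8P(W>1)^{1-q_1}<2,$$
which is impossible. Now $E\Xi$ is continuous in $L$ and equals one at $L=0$. Hence $E\Xi<2$ for all $L$, and so $Ee^{\lambda W}\le2$.

Letting $L\to\infty$ in (S.5) shows, for any $\lambda$, that $Ee^{\lambda W/q_1}$ is finite whenever $Ee^{\lambda W}$ is finite. Iteration completes the proof. ∎

For $0<r<1$ and a function $g$ on $\mathbb R^M$, let $\mathcal O_rg(x)=Eg\{rx+(1-r^2)^{1/2}Z\}$.

**Lemma S.2.** *Fix $r\in(0,1)$ and $c>0$. Let $g_n:\mathbb R^{M_n}\to\mathbb C$ be measurable with $|g_n|\le1$, and let $w_n=\mathcal O_rg_n$. If $|w_n(Z)|\to c$ in probability, then*
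$$c^2|Ew_n(Z)^2|-|Ew_n(Z)|^4\to0 .$$

*Proof. Step 1: bounds free of the dimension.* Let $\beta=r(1-r^2)^{-1/2}$. For real $x$ and $y$,
$$w(x+y)=E\big[g\{rx+(1-r^2)^{1/2}Z\}\exp(\beta\,y\cdot Z-\beta^2\|y\|^2/2)\big].$$
The exponential is the generating function of the Hermite polynomials. Bessel's inequality therefore gives
$$\|\nabla^jw(x)\|^2\le\beta^{2j}j!\quad\text{for all }x\text{ and }j. \tag{S.6}$$
The same formula shows that, for a real unit vector $v$, the function $\zeta\mapsto w(x+\zeta v)$ extends to an entire function, with
$$|w(x+\zeta v)|\le\exp\{\beta^2(\operatorname{Im}\zeta)^2/2\}. \tag{S.7}$$

*Step 2: the modulus is flat at most points.* Let $R=|w|^2-c^2$, so that $ER(Z)^2\to0$. By (S.6) and the Leibniz rule, $\|\nabla^jR\|\le C_j$ everywhere, with $C_j$ independent of $n$. Splitting the Hermite sum in (K4) at a degree $L>j$ gives
$$E\|\nabla^jR(Z)\|^2\le L^jER(Z)^2+C_{j+1}^2/(L-j).$$
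Hence the left side tends to zero for every $j$. By a diagonal argument, there are sets $\Omega_n$ with $P(Z\in\Omega_n)\to1$ and
$$\sup_{x\in\Omega_n}\|\nabla^jR(x)\|\to0\quad\text{for every }j\ge0. \tag{S.8}$$

*Step 3: the phase has no curvature.* Take any $x_n\in\Omega_n$ and any real unit vectors $v_n$, and put $f_n(\zeta)=w_n(x_n+\zeta v_n)$. By (S.7) and Montel's theorem, every subsequence has a further subsequence that converges locally uniformly to an entire function $f$. This limit obeys the bound in (S.7).

For real $\zeta$, the entire function $f_n(\zeta)\overline{f_n(\bar\zeta)}-c^2$ equals $R(x_n+\zeta v_n)$. By (S.8), each of its Taylor coefficients at zero tends to zero. Therefore
$$f(\zeta)\overline{f(\bar\zeta)}=c^2\qquad(\zeta\in\mathbb C).$$

So $f$ has no zeros, and $f=e^\ell$ with $\ell$ entire and $\operatorname{Re}\ell(\zeta)\le\beta^2(\operatorname{Im}\zeta)^2/2$. By the Borel–Carathéodory inequality, $\ell$ is a polynomial of degree at most two. Its real part is $\log c$ on the real line, so
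$$\ell(\zeta)=\log c+i(c_0+c_1\zeta+c_2\zeta^2)$$
with $c_0,c_1,c_2$ real. For real $y$, the quantity $\operatorname{Re}\ell(y+i)=\log c-c_1-2c_2y$ must be at most $\beta^2/2$. This forces $c_2=0$, and hence $f(0)f''(0)=f'(0)^2$.

Let $B=w\nabla^2w-\nabla w\nabla w^{\top}$. We have shown that $v_n^\top B(x_n)v_n\to0$ for every choice of $x_n$ and $v_n$. The real and imaginary parts of $B$ are symmetric matrices. Therefore the operator norm $\|B\|_{\rm op}$ tends to zero uniformly on $\Omega_n$.

Put $\Lambda=\bar w\nabla w$. Direct differentiation gives
$$w\,\partial_j\Lambda_i=\bar wB_{ij}+\partial_iw\,\partial_jR .$$
Hence $\|\nabla\Lambda\|_{\rm op}\to0$ uniformly on $\Omega_n$. By (S.6), $\|\Lambda\|$ and $\|\nabla\Lambda\|_{\rm op}$ are bounded uniformly in $x$ and $n$. Thus
$$E\|\nabla\Lambda(Z)\|_{\rm op}^2\to0. \tag{S.9}$$

*Step 4: interpolation.* For $0\le s\le1$, let $\Gamma_s=\Lambda(Z)\cdot\overline{\Lambda(Z_s)}$. Its gradient with respect to $(Z,Z')$ has norm at most a constant times $\|\nabla\Lambda(Z)\|_{\rm op}+\|\nabla\Lambda(Z_s)\|_{\rm op}$. By the Poincaré inequality and (S.9), $\sup_s\operatorname{var}\Gamma_s\to0$.

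For $j=1,2$, let $\psi_j(s)=E\{w(Z)^j\bar w(Z_s)^j\}$. We use in turn (K4), the convergence $|w(Z)|\to c$, and the bound on $\operatorname{var}\Gamma_s$. Uniformly in $s$,
$$\begin{aligned}\psi_j'(s)&=j^2E\{w(Z)^{j-1}\bar w(Z_s)^{j-1}\,\nabla w(Z)\cdot\nabla\bar w(Z_s)\}\\&=j^2c^{-4}E\{w(Z)^j\bar w(Z_s)^j\,\Gamma_s\}+o(1)\\&=j^2c^{-4}(E\Gamma_s)\,\psi_j(s)+o(1).\end{aligned}$$
Here $E\Gamma_s$ is uniformly bounded, $\psi_j(0)=|Ew(Z)^j|^2$, and $\psi_j(1)\to c^{2j}$. With $\lambda_n=c^{-4}\int_0^1E\Gamma_s\,ds$, integration gives
$$|Ew(Z)^j|^2=c^{2j}e^{-j^2\lambda_n}+o(1)\qquad(j=1,2).$$
Therefore $c^4|Ew(Z)^2|^2-|Ew(Z)|^8\to0$, and the lemma follows. ∎

**Lemma S.3.** *Fix $p\in(0,1)$, a law $H$ satisfying (3.1), and $t$ with $c=|\varphi_H(t)|>0$. For each $n$, let $\mu_n$ assign a law on $\mathbb R$ to every subset of $\{1,\dots,M_n\}$. Let $A$ contain each index independently with probability $p$, and let $A'$ retain each element of $A$ independently with probability $q_2$. Put*
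$$\bar\mu_n(A)=E\{\mu_n(A')\mid A\},\qquad u_n(A)=\int e^{ity}\,\bar\mu_n(A)(dy).$$
*If $E\,d(\bar\mu_n(A),\mathcal H)\to0$, then $c^2|Eu_n(A)^2|-|Eu_n(A)|^4\to0$.*

*Proof. Step 1: no index is influential.* Suppose that two sequences of laws satisfy $\nu_n\ge(1-q_2)\nu_n'$, and that both approach $\mathcal H$ in the distance $d$. We claim that $\varphi_{\nu_n}(t)-\varphi_{\nu'_n}(t)\to0$.

After a common translation, we may assume that $\nu_n\to H$. Then $(\nu_n')$ is tight by domination. Each of its limit points is a translate $H_b$ satisfying $H\ge(1-q_2)H_b$. Integrating $e^{\lambda y}$ and using (3.1) gives $1\ge(1-q_2)e^{\lambda b}$ for every real $\lambda$. Hence $b=0$, which proves the claim.

An index $i$ is discarded with probability $1-q_2$, so
$$\bar\mu(A\cup\{i\})\ge(1-q_2)\,\bar\mu(A\setminus\{i\}).$$
The laws of $A\cup\{i\}$ and $A\setminus\{i\}$ have densities at most $1/\min(p,1-p)$ with respect to the law of $A$. Thus $\bar\mu(A\cup\{i\})$ and $\bar\mu(A\setminus\{i\})$ approach $\mathcal H$ in probability, uniformly in $i$. By the claim,
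$$\max_iE|u(A\cup\{i\})-u(A\setminus\{i\})|^2\to0. \tag{S.10}$$

*Step 2: expansions.* Let $\xi_i$ and $\xi_i'$ be the standardized indicators of $i\in A$ and $i\in A'$. Then
$$E(\xi_i'\mid A)=\rho\,\xi_i,\qquad\rho=\{q_2(1-p)/(1-pq_2)\}^{1/2}\in(0,1).$$
Expand $f(A')=\int e^{ity}\mu(A')(dy)$ as $\sum_Sf_S\xi'_S$. Since $|f|\le1$, we have $\sum_S|f_S|^2\le1$. For $0<s<1$, define $Q_s(z)=\sum_Ss^{|S|}f_Sz_S$, and put $r=\rho^{1/2}$. Then
$$u(A)=Q_\rho(\xi),\qquad|Q_r(\xi')|\le1 .$$
The inequality holds because $Q_r(\xi')$ is the conditional mean of $f$ after each coordinate of $\xi'$ has been independently redrawn with probability $1-r$.

Next,
$$\sum_{S\ni i}\rho^{2|S|}|f_S|^2=p(1-p)\,E|u(A\cup\{i\})-u(A\setminus\{i\})|^2 .$$
By the Cauchy–Schwarz inequality, $\sum_{S\ni i}r^{2|S|}|f_S|^2$ is at most the square root of this quantity. So, by (S.10), result (K3) applies to both $Q_\rho(\xi)$ and $Q_r(\xi')$.

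*Step 3: passage to Gaussian space.* Let $g(z)$ be the point of the closed unit disc nearest to $Q_r(z)$. By (K3), $Q_r(Z)-g(Z)\to0$ in probability. The convergence also holds in $L^1$, because $E|Q_r(Z)|^2\le1$.

Let $w=\mathcal O_rg$. Since $\mathcal O_rQ_r=Q_\rho$ and $\mathcal O_r$ is a contraction in Gaussian $L^1$, we have $E|w(Z)-Q_\rho(Z)|\to0$. By (K3) again,
$$E\psi(w(Z))-E\psi(u(A))\to0$$
for every continuous $\psi$ on the closed unit disc. The hypothesis gives $|u(A)|\to c$ in probability. Hence $|w(Z)|\to c$ in probability, and $Ew(Z)^j-Eu(A)^j\to0$ for $j=1,2$. Now apply Lemma S.2. ∎

The sequences in Lemma S.3 are arbitrary, so the lemma has the following uniform form. For each $\epsilon>0$ there is $\epsilon'>0$, independent of $M$ and $\mu$, such that
$$E\,d(\bar\mu(A),\mathcal H)\le\epsilon'\quad\text{implies}\quad\big|c^2|Eu(A)^2|-|Eu(A)|^4\big|\le\epsilon. \tag{S.11}$$

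**Lemma S.4.** *In the setting of Section 4, there is a constant $C_\alpha$ such that, for $0<\delta\le1/4$,*
$$\mathrm{KL}(F_\delta\|F)\le C_\alpha\times\begin{cases}\delta^\alpha,&\alpha<2,\\ \delta^2\log(1/\delta),&\alpha=2,\\ \delta^2,&\alpha>2.\end{cases}$$

*Proof.* Let $Y$ have density $\alpha y^{\alpha-1}$ on $(0,1)$, and let $Y_\delta=\delta+(1-\delta)Y$. Then $F_\delta$ is the law of $U(Y_\delta^{1/\gamma})$. Relative entropy does not increase under a measurable map, so it suffices to compare $Y_\delta$ with $Y$. Their likelihood ratio is
$$L(y)=(1-\delta)^{-\alpha}(1-\delta/y)^{\alpha-1}I(y>\delta),$$
and their relative entropy is $\int_0^1(L\log L-L+1)\,\alpha y^{\alpha-1}dy$.

On $(0,2\delta)$, substitute $y=\delta z$. The contribution is $O(\delta^\alpha)$, because $(z-1)^{\alpha-1}|\log(z-1)|$ is integrable on $(1,2)$. On $(2\delta,1)$, we have $L\log L-L+1\le(L-1)^2=O(\delta^2/y^2)$. The contribution is $O(\delta^2\int_{2\delta}^1y^{\alpha-3}dy)$, which gives the three cases. ∎

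## S.3. Proofs of the theorems

*Proof of Theorem 3.2.* Put
$$T=(\hat\theta_n-\operatorname{med}\hat\theta_n)/s_n,\qquad T^*=(\hat\theta_n^*-\operatorname{med}\hat\theta_n-b_n)/s_n,$$
and use the representation (S.3). Let $Y_N(t)$ be the characteristic function of $\mathcal K(X_1,\dots,X_N)$. For $N\ge m$ it is a U-statistic of order $m$. The hypothesis gives
$$Y_n(t)=\varphi_H(t)e^{itT}+o_P(1)\qquad(t\in\mathbb R). \tag{S.12}$$

*Step 1: tightness and variance.* Fix $t$ with $c=|\varphi_H(t)|>0$, and let $\chi_n=|Ee^{itT}|^2$. By (S.1) and (S.12),
$$c^2(1-\chi_n)\le q_1(1-c^2\chi_n)+o(1).$$
Rearranging,
$$\limsup_n\big(1-|Ee^{itT}|^2\big)\le\frac{q_1}{1-q_1}\big(|\varphi_H(t)|^{-2}-1\big). \tag{S.13}$$
The right side tends to zero with $t$. By the truncation inequality for characteristic functions and Fatou's lemma, the symmetrization of $T$ is tight. Since $T$ has median zero, $T$ is tight.

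Pass to a subsequence along which $T$ converges in distribution to a law $G$. Divide (S.13) by $t^2$, let $t\to0$, and then let $q_1\downarrow q$. This shows that $\sigma^2=\operatorname{var}(G)$ is finite and satisfies (3.2). In the remaining steps $q_1$ is fixed again.

*Step 2: embedding the sample in a larger one.* Fix an integer $K\ge2$ and let $M=Kn$. Take three independent objects: an iid sample $\mathbf W=(W_1,\dots,W_M)$ from the population, a uniform permutation $\omega$ of $\{1,\dots,M\}$, and a binomial$(M,1/K)$ variable $N$. Put
$$X_i=W_{\omega(i)}\quad(i\le M),\qquad A=\{\omega(1),\dots,\omega(N)\},$$
and compute $T$ from $X_1,\dots,X_n$. The set $A$ is independent of $\mathbf W$, and it contains each index independently with probability $1/K$. The $X_i$ are iid and independent of $N$, and $N/n\to1$ in probability.

By (S.2) and (S.12), $e^{-itT}Y_N(t)\to\varphi_H(t)$ in probability for each $t$. Thus
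$$E\int|e^{-itT}Y_N(t)-\varphi_H(t)|\,e^{-t^2}dt\to0 .$$
This weighted distance between characteristic functions metrizes weak convergence. Hence $d(\mathcal K(X_1,\dots,X_N),H_T)\to0$ in probability.

For $S\subset\{1,\dots,M\}$, let $\mu(S)=\mathcal K((W_i)_{i\in S})$. Given $\mathbf W$, define $A'$, $\bar\mu$ and $u$ as in Lemma S.3. Conditionally on its size, $A'$ is a uniform subset of $A$. It follows from (S.3) that $\bar\mu(A)$ differs from $\mu(A)=\mathcal K(X_1,\dots,X_N)$ by at most $P(|A'|<m\mid A)$ in total variation. This bound is $o_P(1)$, because $|A'|/n\to q_2>q_1$ in probability. Therefore
$$d(\bar\mu(A),H_T)=o_P(1),\qquad u(A)=\varphi_H(t)e^{itT}+o_P(1). \tag{S.14}$$

*Step 3: a functional equation.* By (S.14), $E\{d(\bar\mu(A),\mathcal H)\mid\mathbf W\}\to0$ in probability. Apply (S.11) conditionally on $\mathbf W$, with $p=1/K$. Substituting the second part of (S.14) and dividing by $c^4$ gives
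$$|E(e^{2itT}\mid\mathbf W)|-|E(e^{itT}\mid\mathbf W)|^4\to0\quad\text{in probability.}$$
Each conditional expectation is a U-statistic of order $n$ based on $Kn$ observations. By (S.1), its variance is at most $1/K$. It follows that
$$\big|\,|\varphi_G(2t)|-|\varphi_G(t)|^4\,\big|\le5K^{-1/2}.$$

Since $K$ is arbitrary, $|\varphi_G(2t)|=|\varphi_G(t)|^4$ whenever $\varphi_H(t)\ne0$. By (3.1), $\varphi_H$ is entire, so its zeros are isolated. By continuity, the identity holds for all $t$. Iterating it,
$$|\varphi_G(t)|^2=\lim_{j\to\infty}\big\{|\varphi_G(2^{-j}t)|^2\big\}^{4^j}=e^{-\sigma^2t^2}.$$
Thus the symmetrization of $G$ is normal. By Cramér's decomposition theorem, $G$ is normal. Zero is a median of $G$, so $G=N(0,\sigma^2)$. ∎

*Proof of Theorem 3.1.* (a) It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Let $D_n=\hat\theta_n-\operatorname{med}\hat\theta_n$. If $P(D_n=0)\to1$ along a further subsequence, take $\Phi_n$ to be degenerate.

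Otherwise there is $\epsilon\in(0,\epsilon_0)$ such that $P(D_n\neq0)>\epsilon$ for all large $n$ in the subsequence. Let $s_n$ be the smallest $s$ with $P(|D_n|>s)\le\epsilon$; then $s_n>0$. Put $b_n=\operatorname{med}\hat\theta_n-\theta_n$, and define $T$ and $T^*$ as in the preceding proof. Then
$$P(|T|>1)\le\epsilon\le P(|T|\ge1).$$
Moreover, the Kolmogorov distance between the conditional law of $T^*-T$ and the law of $T$ is $\Delta_n$.

Pass to a subsequence along which $T$ converges in distribution in $[-\infty,\infty]$, say to $G$. By Lemma S.1, $G$ is concentrated on $\mathbb R$ and satisfies (3.1). Theorem 3.2, with $H=G$, shows that $G$ is a centred normal law. It is nondegenerate, because it gives mass at least $\epsilon$ to $\{|y|\ge1\}$. By Pólya's theorem, the distribution functions converge uniformly.

(b) By the Cramér–Wold device we may take $d=1$. Multiplying $s_n$ by a constant, we may assume that $G\{|y|>1\}<\epsilon_0$. Apply Lemma S.1 to $T=(\hat\theta_n-\theta_n)/s_n$ and $T^*=(\hat\theta_n^*-\theta_n)/s_n$. It shows that $G$ satisfies (3.1). The medians of $T$ are bounded, so Theorem 3.2 shows that $G$ is normal. ∎

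*Proof of Theorem 4.1.* With $\delta=hn^\gamma$, we have
$$x_{n,h}=U\big(n\{h+(1-\delta)(np_n)^{1/\alpha}\}^{1/\gamma}\big).$$
Since $x^*-U$ is monotone and regularly varying,
$$(x^*-x_{n,h})/a_n\to h+\tau^{1/\alpha},\qquad(x_{n,h}-x_{n,0})/a_n\to-h. \tag{S.15}$$
As $\alpha<2$, Lemma S.4 gives, for each $h$ and all large $n$,
$$\mathrm{KL}(P_{n,h}\|P_{n,0})\le C_\alpha h^\alpha. \tag{S.16}$$

(a) The sample maximum has the law of $x_{n,h}$ with $p_n$ replaced by the minimum of $n$ uniform variables. Hence its error, divided by $a_n$, converges in distribution under $P_{n,h}$ to $\tau^{1/\alpha}-E_1^{1/\alpha}$, with $E_1$ standard exponential. The limit does not depend on $h$, so Condition B holds.

Suppose that some estimator satisfied Condition B with a rate $o(a_n)$. By (S.15), for every $h>0$ it would give a test of $P_{n,0}$ against $P_{n,h}$ with both error probabilities at most $1/4+o(1)$. For small $h$, this contradicts (S.16) and the second inequality in (K6).

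(b) Suppose that $E\Delta_n\to0$ along a subsequence, and let $T=(\hat x_n-x_{n,0})/a_n$. By Theorem 3.1(a), the law of $T$ under $P_{n,0}$ is within Kolmogorov distance $o(1)$ of some $N(\mu_n,\sigma_n^2)$. By Condition B with $h=0$, this normal law eventually gives mass at least $2/3$ to $[-C,C]$. Hence $|\mu_n|\le C$ and $\sigma_n\le2C$.

Fix $h>2C+1$ and let $\mathcal E_n=\{T\le C+1-h\}$. Along the subsequence, the normal tail bound gives
$$\limsup_nP_{n,0}(\mathcal E_n)\le\exp\{-(h-2C-1)^2/(8C^2)\}.$$
On the other hand, Condition B and (S.15) give $P_{n,h}(\mathcal E_n)\ge1/2$ for large $n$. By (K6) and (S.16),
$$P_{n,0}(\mathcal E_n)\ge\tfrac14\exp(-2C_\alpha h^\alpha).$$
Since $\alpha<2$, the two bounds are incompatible when $h$ is large. ∎

*Proof of Theorem 4.2.* In the family (4.2), $x(p)=\vartheta(1-p^{1/\alpha})$, $a_n=\vartheta n^\gamma$, and $F_\delta$ is the member with parameter $(1-\delta)\vartheta$. Take $\delta=\epsilon r_n$. By Lemma S.4, $\limsup_nn\,\mathrm{KL}(F_\delta\|F)$ tends to zero with $\epsilon$. The testing argument used for Theorem 4.1(a) therefore excludes any rate $o(r_n)$.

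If $\gamma<-1/2$, the sample maximum is rate-optimal. Every rate-optimal estimator satisfies Condition B at each $\vartheta$. By Theorem 4.1(b), its bootstrap is inconsistent at each $\vartheta$.

For $\gamma\ge-1/2$ we take $\hat x_n=\hat\vartheta(1-p_n^{1/\alpha})$ with $\hat\vartheta$ scale equivariant, so we may assume $\vartheta=1$. If $\gamma>-1/2$, let $\hat\vartheta$ be $\alpha+1$ times the sample mean. It has rate $n^{-1/2}$, and its bootstrap is consistent (Bickel and Freedman, 1981).

Finally, let $\gamma=-1/2$. Put $L=\lfloor\tfrac14\log_2n\rfloor$, and let $m_j=2^j\lceil n^{1/2}\rceil$ and $t_j=m_j/n$ for $j=1,\dots,L$. Then $n^{-1/2}\le t_j\le2n^{-1/4}$. With $X_{i,n}$ denoting the order statistics, define
$$\hat\vartheta=\frac1L\sum_{j=1}^L\frac{X_{n-m_j+1,n}}{1-t_j^{1/2}} .$$
We may write $X_{n-m_j+1,n}=1-V_n(t_j)^{1/2}$. The same holds for the resample, with $V_n^*$ in place of $V_n$.

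The maxima over $j$ of $|B_n(t_j)|t_j^{-1/2}$ and $|B_n'(t_j)|t_j^{-1/2}$ are $O_P(L^{1/2})$. By (K5), both $V_n(t_j)/t_j$ and $V_n^*(t_j)/t_j$ therefore equal $1+O_P(n^{-1/4}L^{1/2})$, uniformly in $j$. Using (K5) again and the identity $a^{1/2}-b^{1/2}=(a-b)/(a^{1/2}+b^{1/2})$, we obtain
$$(nL)^{1/2}(\hat\vartheta-1)=\frac1{2L^{1/2}}\sum_{j=1}^L\frac{B_n(t_j)}{t_j^{1/2}}+O_P(L^{1/2}n^{-1/16}).$$
The same expansion holds for $(nL)^{1/2}(\hat\vartheta^*-\hat\vartheta)$, with $B_n'$ in place of $B_n$. In both cases the leading term is centred normal, with variance
$$\frac1{4L}\sum_{i,j=1}^L\big\{2^{-|i-j|/2}-(t_it_j)^{1/2}\big\}\to\frac{3+2\sqrt2}{4}.$$
Thus $\hat x_n$ is rate-optimal. The bridge $B_n'$ is independent of the sample. By Markov's inequality, the remainder is also negligible conditionally on the sample, in probability. Hence the bootstrap law has the same nondegenerate normal limit, and $\Delta_n\to0$ in probability. ∎
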